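# Prefixed Markov Sources and the Secrecy Threshold of Finite-Input Intersymbol Interference Wiretap Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nouri, Asvadi, Chen, and Vontobel showed that a Markov source on a finite-input Gaussian intersymbol interference wiretap channel achieves the difference of the two information rates as a secure rate. We extend this result to Markov sources that carry an auxiliary symbol, and we prove a matching converse. Such sources of order $\nu$ come within $O(1/\nu)$ of the secrecy capacity. If the two transfer polynomials have no common zero at a root of unity, the converse needs no additive term: uniformly on compact SNR ranges, these sources attain a fraction $1-O(1/\nu)$ of the secrecy capacity against an eavesdropper who is $O(1/\nu)$ dB stronger.

We then study when secure rates are positive. Ordinary Markov sources give a positive rate exactly when some error event has a larger noise-normalized distance at the legitimate receiver. For a noncatastrophic eavesdropper channel, the SNR ratio at which the secrecy capacity vanishes is computable from rational data. We find its low-SNR limit and, for BPSK and QPSK, its high-SNR limit. The latter exceeds the threshold of ordinary Markov sources by a factor of at most two, and this factor is sharp.

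**Index Terms.** Intersymbol interference (ISI), wiretap channel, Markov source, channel prefixing, less noisy order, secure rate.

## I. Introduction

### A. Motivation

On a multipath link, a transmitter (Alice) reaches her intended receiver (Bob) and an eavesdropper (Eve) through two different ISI channels. Together these form an ISI wiretap channel (ISI-WTC). Even when Eve has the larger SNR, Alice may communicate securely by favoring sequences that Eve's channel attenuates.

Nouri, Asvadi, Chen, and Vontobel [1, Prop. 1] made this precise for finite input alphabets. For an ergodic, aperiodic Markov source with parameter $\mathbf Q$, they showed that every rate below
$$R_{\rm s}(\mathbf Q)=\lim_{n\to\infty}\frac1n\big(I(X_1^n;Y_1^n)-I(X_1^n;Z_1^n)\big)^+ \tag{1}$$
is achievable. Here $Y$ and $Z$ are Bob's and Eve's outputs. They called the maximum over a fixed trellis the constrained secrecy capacity.

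When this lower bound is zero, the cause could be the Markov order, the form of (1), or the channel itself. The usual finite-block upper bounds cannot certify that the channel is the cause, because they contain a positive boundary term. We strengthen (1) and prove an upper bound without such a term.

### B. Background, Related Works, and Contributions

Channel prefixing is due to Csiszár and Körner [3], and Bloch and Laneman [4] used it in a secrecy capacity formula for arbitrary channels. The closest work after [1] is that of Nouri, Asvadi, and Chen [2]. They derive a secrecy capacity expression for ISI-WTCs and design codes whose benchmark is the lower bound (1). Multi-letter capacity expressions are therefore known, and we do not claim them as new.

Without an eavesdropper, Markov sources of growing order achieve capacity [5]. With a power constraint in place of a finite alphabet, the secrecy capacity is known, and it is positive exactly when Bob has the better gain-to-noise ratio at some frequency [6]. We show that both statements can fail for finite-input ISI-WTCs, the first in the sense of (1).

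The contributions are as follows.

- Theorem 1(a) extends (1) to prefixed Markov sources and shows that order $\nu$ loses at most $O(1/\nu)$ in rate.
- Theorem 1(b) is the main result. For nondegenerate channels (Definition 2) and compact SNR ranges, it replaces the additive loss by an $O(1/\nu)$ relative loss and an $O(1/\nu)$ dB shift. A finite computation can then certify that the secrecy capacity is exactly zero.
- Proposition 1 gives a necessary and sufficient condition for (1) to be positive at some Markov order.
- Theorem 2 treats the positivity threshold of the secrecy capacity when Eve's channel is noncatastrophic. It proves computability for rational data and identifies the low-SNR limit. For BPSK and QPSK it also identifies the high-SNR limit.
- Example 2 gives a binary channel of memory two and a range of SNR ratios of nearly 2 dB. In that range, at every SNR, (1) is zero for all Markov orders while the secrecy capacity is positive.

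Several ingredients come from earlier work. Proposition 1 rests on the entropic Kneser–Poulsen theorem of Aishwarya and Li [8], and its last part adapts an idea of Ozel and Ulukus [7] for memoryless channels. We use the $\chi^2$ description of the less noisy order [9], [10] and comparison with erasure channels, as in [11]. Paying for sparse local changes with a small change of a global parameter is in the spirit of Aizenman and Grimmett [12]. The high-SNR problem resembles the large-sample comparison of experiments in [13], [14], which concerns the stronger Blackwell order.

### C. Paper Organization

Section II defines the model and states the coding theorem. Section III treats positivity, Section IV gives examples, and Section V concludes. The proofs are in the appendices.

### D. Notation

Logarithms are natural, $*$ is convolution, and $\|\cdot\|$ is the Euclidean norm. We regard $\mathbb C^n$ as $\mathbb R^{2n}$. A quadratic form $A(v)$ is identified with its symmetric matrix and with its bilinear form $A(v,v')$. Inequalities between forms are pointwise. The letter $N$ denotes standard Gaussian noise, independent of everything else.

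## II. Preliminaries

### A. Channel Model

**Definition 1.** An ISI-WTC has a finite alphabet $\mathcal X\subset\mathbb C$ with $|\mathcal X|\ge2$ and nonzero polynomials $g^{\rm B},g^{\rm E}\in\mathbb C[D]$ of degree at most $m$, where $m\ge1$. Its outputs are
$$Y_t=\sqrt{s_{\rm B}}\,(g^{\rm B}*X)_t+N_t^{\rm B},\qquad Z_t=\sqrt{s_{\rm E}}\,(g^{\rm E}*X)_t+N_t^{\rm E}.$$
The noises are independent and white, with unit variance per real dimension. Inputs before time 1 equal a fixed known symbol. □

This is the model of [1], with SNR parameters $s_{\rm B}=\sigma_{\rm B}^{-2}$ and $s_{\rm E}=\sigma_{\rm E}^{-2}$. Translating $\mathcal X$ only shifts the outputs by constants. In the proofs we therefore take the fixed symbol to be $0\in\mathcal X$ and extend finite words by zeros.

For a finitely supported sequence $v$, put
$$\mathsf B(v)=\|g^{\rm B}*v\|^2,\qquad \mathsf E(v)=\|g^{\rm E}*v\|^2,\qquad \mathsf I(v)=\|v\|^2.$$
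An *error event* is a nonzero difference of two words in $\mathcal X^n$, for some $n$.

**Definition 2.** A *null sequence* of $g$ is a nonzero $e\in(\mathcal X-\mathcal X)^{\mathbb Z}$ with $g*e=0$. Eve's channel is *noncatastrophic* if $g^{\rm E}$ has no null sequence. The ISI-WTC is *nondegenerate* if Eve's channel is noncatastrophic, or if some null sequence of $g^{\rm E}$ is not a null sequence of $g^{\rm B}$. □

A null sequence takes finitely many values and obeys a linear recurrence in both directions, so it is periodic. Hence Eve's channel is noncatastrophic if $g^{\rm E}$ vanishes at no root of unity. Likewise, the ISI-WTC is nondegenerate if $g^{\rm B}$ and $g^{\rm E}$ have no common zero at a root of unity.

### B. Secure Rate

We use the criteria of [1]. A rate is achievable if there are codes of that rate, with a uniform message $M$ and a stochastic encoder, for which Bob's error probability and $\|p_{MZ_1^n}-p_Mp_{Z_1^n}\|_1$ tend to zero. The supremum of these rates is the secrecy capacity $C_{\rm s}(s_{\rm B},s_{\rm E})$.

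**Definition 3.** A *prefixed Markov source* of order $\nu$ is a stationary irreducible Markov chain $(U_t,X_t)$ of order $\nu$ on $\mathcal U\times\mathcal X$, with $\mathcal U$ finite. Only $X_t$ enters the channel. The rate of the source is
$$R=\lim_{n\to\infty}\frac1n\big(I(U_1^n;Y_1^n)-I(U_1^n;Z_1^n)\big).$$
Let $C_\nu$ be the supremum of $R$ over sources of order $\nu$ with $|\mathcal U|\le|\mathcal X|+1$. □

For $U_t=X_t$, the number $R^+$ is (1). The treatment of the initial state changes each mutual information by only $O(1)$.

For two channels $W,W'$ with the same finite input set, let
$$K(W,W')=\max_{p_{UX}}\big[I(U;\text{output of }W)-I(U;\text{output of }W')\big].$$
By the support lemma, $U$ needs no more values than $X$ (see [7, Sec. 2]). We write $W'\succeq W$, and call $W'$ *less noisy* than $W$, if $K(W,W')=0$.

A positive semidefinite form $A$ also denotes the channel $x\mapsto A^{1/2}x+N$. By sufficiency, this channel is equivalent to $x\mapsto Hx+N$ whenever $\|Hx\|^2=A(x)$. Define
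$$K_n=K(s_{\rm B}\mathsf B,s_{\rm E}\mathsf E)\ \text{ on }\mathcal X^n,\qquad \underline C_\nu=\max_{1\le k\le\nu}\frac{K_k}{k+m}.$$
Both are finite-dimensional maxima.

**Theorem 1.**

(a) For every ISI-WTC and every prefixed Markov source, the limit $R$ exists and all rates below $R$ are achievable. For $\nu\ge m$,
$$\underline C_\nu\le C_\nu\le C_{\rm s}\le\underline C_\nu+\frac{3m\log|\mathcal X|}{\nu}. \tag{2}$$

(b) Let the ISI-WTC be nondegenerate and let $\mathcal K\subset(0,\infty)^2$ be compact. There is a constant $c$ such that, for all $(s_{\rm B},s_{\rm E})\in\mathcal K$ and all $\nu\ge c$,
$$C_{\rm s}\Big(s_{\rm B},\big(1+\tfrac c\nu\big)s_{\rm E}\Big)\le\big(1+\tfrac c\nu\big)\,\underline C_\nu(s_{\rm B},s_{\rm E}). \tag{3}$$

*Proof.* See Appendix B. ∎

The constant in (3) stays bounded as the secrecy capacity approaches zero. In particular, if $K_\nu=0$, then no positive secure rate is achievable once Eve gains another $O(1/\nu)$ dB.

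The proof cuts the input into blocks. Doing so requires giving Eve strong extra observations near the cuts. We place the cuts at random and show that a small increase of her SNR is worth more to her than those observations, for every auxiliary variable at once.

## III. Positivity of the Secure Rate

### A. Sources Without a Prefix

Let $C_{\rm M}$ be the supremum of (1) over all ergodic, aperiodic Markov sources of all orders.

**Proposition 1.** For any ISI-WTC, put $\Delta=s_{\rm B}\mathsf B-s_{\rm E}\mathsf E$.

(a) $C_{\rm M}>0$ if and only if $\Delta(e)>0$ for some error event $e$.

(b) If $\Delta(e)\ge0$ for all error events, then $C_{\rm M}=C_{\rm s}$.

(c) Suppose $\Delta(e)<0$ for some error event. Then every Markov source whose transition probabilities are all positive is the $X$-marginal of a prefixed source with a strictly larger rate $R$ than the choice $U=X$.

*Proof.* See Appendix C. ∎

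### B. The Secrecy Threshold

Write $s_{\rm B}=s$ and $s_{\rm E}=\gamma s$, so that $\gamma$ is Eve's SNR advantage.

**Definition 4.** Let
$$\gamma_{\rm dist}=\sup_e\frac{\mathsf B(e)}{\mathsf E(e)},\qquad
\gamma_{\rm mix}=\sup_{\mathbf e}\frac{\mathbb E\,\mathsf B(\mathbf e)+\mathsf B(\mathbb E\,\mathbf e)}{\mathbb E\,\mathsf E(\mathbf e)+\mathsf E(\mathbb E\,\mathbf e)},\qquad
\gamma_{\rm spec}=\sup_v\frac{\mathsf B(v)}{\mathsf E(v)}.$$
The suprema range over the following objects:

- $e$ is an error event;
- $\mathbf e=X'-x$, where $n\ge1$, the word $x\in\mathcal X^n$ is fixed, and $X'$ is random in $\mathcal X^n\setminus\{x\}$;
- $v$ is a nonzero finitely supported sequence with entries in the real span of $\mathcal X-\mathcal X$. □

Proposition 1(a) says that $C_{\rm M}>0$ exactly when $\gamma<\gamma_{\rm dist}$, whatever the value of $s$. If the taps are real, or if $\mathcal X$ is not contained in a line, Parseval's identity identifies $\gamma_{\rm spec}$ with the supremum of $|g^{\rm B}/g^{\rm E}|^2$ on the unit circle.

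Let $\gamma_n(s)=\sup\{\gamma:K_n(s,\gamma s)>0\}$ and $\gamma^*(s)=\sup_n\gamma_n(s)$.

**Theorem 2.** Let Eve's channel be noncatastrophic. For every $s>0$, we have $0<\gamma^*(s)<\infty$, and $C_{\rm s}(s,\gamma s)>0$ if and only if $\gamma<\gamma^*(s)$. Moreover:

(a) There is $c=c(s)$ such that $\gamma_n(s)\le\gamma^*(s)\le(1+c/n)\gamma_n(s)$ for $n\ge c$. If $s$ and the real and imaginary parts of the taps and symbols are rational, an algorithm computes $\gamma^*(s)$ to any prescribed accuracy.

(b) We have
$$\gamma_{\rm dist}\le\gamma_{\rm mix}\le\gamma^*(s)\le\gamma_{\rm spec},\qquad \gamma_{\rm mix}\le2\gamma_{\rm dist},\qquad \lim_{s\to0}\gamma^*(s)=\gamma_{\rm spec}.$$

(c) If $\mathcal X$ has two points (BPSK) or consists of the vertices of a square (QPSK), then
$$\lim_{s\to\infty}\gamma^*(s)=\gamma_{\rm mix}.$$

*Proof.* See Appendices D and E. ∎

## IV. Practical Implications and Examples

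### A. Wiretapping Scenarios

**Example 1.** Consider the BPSK scenario of [1], with
$$g^{\rm B}=0.792+0.610D,\qquad g^{\rm E}=0.446+0.633D+0.633D^2.$$
Neither polynomial vanishes on the unit circle, so Theorems 1 and 2 apply, also with the receivers swapped.

Along long repetitions of the error pattern $(2,-2,0)$, the ratio $\mathsf B/\mathsf E$ tends to $0.516244/0.187^2>14.7$. Along repetitions of $(2,-2)$, it tends to $0.182^2/0.446^2<1/6$.

Hence parts (a) and (c) of Proposition 1 both apply for $1/6\le\gamma\le14.7$. Some Markov source then has a positive rate, and a prefix strictly increases $R$ for every source with positive transition probabilities. With the receivers swapped, the same holds for $1/14.7\le\gamma\le6$. This does not by itself separate the suprema $C_{\rm M}$ and $C_{\rm s}$, which the next example does. □

**Example 2.** Let $\mathcal X=\{\pm1\}$, $\ell\ge2$, and
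$$g^{\rm B}=1,\qquad g^{\rm E}=2(1+D+\dots+D^{\ell-1})^2-D^{\ell-1}.$$
If $e$ has entries in $\{0,\pm1\}$, then $(g^{\rm E}*e)_t$ is odd whenever $e_{t-\ell+1}\ne0$. So Eve's channel is noncatastrophic and $\gamma_{\rm dist}\le1$.

Identify sequences satisfying $e_{t+2\ell}=-e_t$ with real polynomials modulo $D^{2\ell}+1$. Put
$$u=\sum_{j=0}^{2\ell-2}(-D)^j,\qquad w=\sum_{j=0}^{2\ell-2}D^j.$$
In this ring $1-D$ is invertible, and
$$(1-D)^2g^{\rm E}=-D^{\ell-1}(1+D)^2,\quad (1+D)u=-D^{-1}(1-D),\quad (1-D)w=D^{-1}(1+D).$$
It follows that $g^{\rm E}u=D^{\ell-1}w$. Both receivers therefore see energy $2\ell-1$ per $2\ell$ symbols of $u$. Long truncations of $2u$ give $\gamma_{\rm dist}=1$.

The sequences $u$ and $-Du$ never have opposite signs. Thus $2u$ and $-2Du$ are error sequences relative to one common input. The average $(1-D)u/2$ has energy $2\ell-\frac32$ per $2\ell$ symbols. Its image at Eve is $D^{\ell-2}(1+D)/2$, with energy $\frac12$. Choosing between the two sequences with a fair coin and truncating gives
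$$\gamma_{\rm mix}\ge\frac{(2\ell-1)+(2\ell-\frac32)}{(2\ell-1)+\frac12}=\frac{8\ell-5}{4\ell-1}.$$
This tends to 2, so the factor two in Theorem 2(b) is sharp.

For $\ell=2$ we have $g^{\rm E}=2+3D+2D^2$, and
$$C_{\rm M}=0<C_{\rm s}\qquad\text{for all }s>0\text{ and }1\le\gamma<11/7.\quad\square$$

### B. Discussion

In Example 2, $D^{1-\ell}g^{\rm E}$ is real on the unit circle and changes sign, so $\gamma_{\rm spec}=\infty$. The gain in threshold from prefixing is therefore unbounded as $s\to0$.

On the other hand, for each $\gamma>2$, Theorem 2(c) gives $C_{\rm s}=0$ at all sufficiently high SNRs. Thus even a spectral null at Eve does not guarantee a positive secure rate with a finite alphabet.

## V. Conclusion

Prefixed Markov sources approach the secrecy capacity of every finite-input ISI-WTC, whereas the rates (1) can all be zero when that capacity is positive. For nondegenerate channels, the approximation holds without an additive term. For a noncatastrophic eavesdropper, this locates the positivity threshold.

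We have not proved (3) for degenerate channels, or Theorem 2(c) for other constellations. We also make no claim that the algorithm of Theorem 2(a) is efficient.

## Appendix A: Comparison of Gaussian Channels

For channels with a common input, $W\times T$ denotes the channel that produces both outputs, independently given the input. By sufficiency, the Gaussian channel $A+A'$ is equivalent to $A\times A'$. In particular, $A'\ge A$ implies $A'\succeq A$.

For an input law $Q$ and a real vector $a$ with $\sum_xa_x=0$, let
$$\chi_W(Q,a)=\int\frac{\big(\sum_xa_xW_x\big)^2}{\sum_xQ_xW_x},$$
where $W_x$ is the output density for input $x$. The first two lemmas collect known facts.

**Lemma 1.** We have $K(W,W'')\le K(W,W')+K(W',W'')$ and
$$K(W_1\times W_2,W_1'\times W_2')\le K(W_1,W_1')+K(W_2,W_2').$$
Applying the same map to the input of both channels cannot increase $K$. Finally, $W'\succeq W$ if and only if $\chi_{W'}(Q,a)\ge\chi_W(Q,a)$ for all $a$ and all $Q$ of full support.

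*Proof.* The triangle inequality and the statement about maps follow from the definition. Conditioning on the output of $T$ gives $K(W\times T,W'\times T)\le K(W,W')$. Using this twice gives the product inequality.

Let $I_W(Q)$ be the input-output mutual information. Then $I(U;\text{output})=I_W(Q)-\mathbb E\,I_W(Q_{X|U})$. So $W'\succeq W$ exactly when $I_{W'}-I_W$ is concave [9]. The second derivative of $I_W$ in direction $a$ is $-\chi_W(Q,a)$. ∎

**Lemma 2.** Let $A_0,A_1$ be positive semidefinite, $\Delta=A_1-A_0$, and $A_\theta=A_0+\theta\Delta$. Let $X\sim Q$ have full support, and let $Y$ be the output of $A_\theta$. Let $X'$ be a conditionally independent copy of $X$ given $Y$, and put $f_x=a_x/Q_x$. For $0<\theta<1$,
$$\frac{d}{d\theta}I(X;Y)=\frac14\,\mathbb E\,\Delta(X-X'), \tag{4}$$
$$\frac{d}{d\theta}\chi_{A_\theta}(Q,a)=\mathbb E\,\Delta(\xi),\qquad \xi=\operatorname{Cov}(f_X,X\mid Y). \tag{5}$$

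*Proof.* Let $G^0,G^1$ be independent centered Gaussian vectors with covariances $A_0(x,x')$ and $A_1(x,x')$. Put
$$\ell_x=Q_x\exp\big(\sqrt{1-\theta}\,G^0_x+\sqrt\theta\,G^1_x-A_\theta(x)/2\big),\qquad \bar\ell=\sum_x\ell_x.$$
Then $\bar\ell$ represents the output density relative to pure noise, and $\ell/\bar\ell$ represents the posterior. Gaussian integration by parts gives Kahane's interpolation formula [15]:
$$\frac d{d\theta}\mathbb E\,\Phi(\ell)=\frac12\sum_{x,x'}\Delta(x,x')\,\mathbb E\big[\ell_x\ell_{x'}\,\partial_x\partial_{x'}\Phi(\ell)\big].$$

For (4), take $\Phi=\sum_x\ell_x\log(\ell_x/\bar\ell)$. Its mean is $-H(X|Y)$, and its Hessian is $\mathbf 1\{x=x'\}/\ell_x-1/\bar\ell$.

For (5), take $\Phi=(\sum_xf_x\ell_x)^2/\bar\ell$. Its mean is $\chi_{A_\theta}$, and its Hessian is $2(f_x-\bar f)(f_{x'}-\bar f)/\bar\ell$, where $\bar f$ is the posterior mean of $f$. In both cases all terms grow at most exponentially in $(G^0,G^1)$, which justifies the calculation. ∎

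Identity (4) is a form of the I-MMSE relation [16]. It contains the case of [8] that we need.

In the next two lemmas, $\mathcal V\subset\mathbb R^d$ is finite and $W_t$ is the channel $v\mapsto\sqrt t\,v+N$ on $\mathcal V$.

**Lemma 3.** Every channel $T$ on $\mathcal V$ satisfies
$$\chi_T(Q,a)\le|\mathcal V|\,\|a\|^2\max_{v,v'}\chi^2(T_v\|T_{v'}). \tag{6}$$
For every compact interval $\mathcal J\subset(0,\infty)$, there is $c_1>0$ such that, for all $Q$, $a$, and $t\in\mathcal J$,
$$\frac d{dt}\chi_{W_t}(Q,a)\ge c_1\|a\|^2. \tag{7}$$

*Proof.* For (6), let $QT$ be the output law and write $\sum_va_vT_v=\sum_va_v(T_v-QT)$. Then apply the Cauchy–Schwarz inequality and the convexity of $\chi^2$.

For (7), let $q$ and $\eta$ be the combinations of the output densities of $W_t$ with coefficients $Q$ and $a$. We have $\nabla(\eta/q)=\sqrt t\,\xi$. By (5), the derivative is therefore $t^{-1}\int q\,\|\nabla(\eta/q)\|^2$.

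On $[0,1]^d$, the function $q$ lies between positive constants that do not depend on $Q$ or on $t\in\mathcal J$. By the Poincaré inequality on that cube, the derivative is at least a constant times
$$\min_{\lambda\in\mathbb R}\int_{[0,1]^d}(\eta-\lambda q)^2.$$
Gaussian densities with distinct means are linearly independent on the cube, and their Gram matrix is continuous in $t$. So this minimum is at least a constant times $\min_\lambda\|a-\lambda Q\|^2$.

Finally, if $a'=a-\lambda Q$, then $a=a'-(\sum_va'_v)Q$. Hence $\|a\|\le(1+\sqrt{|\mathcal V|})\|a'\|$. ∎

The next lemma is the key step toward (3).

**Lemma 4.** Let $T$ be the channel $v\mapsto\psi(v)+N$, where $\psi$ maps $\mathcal V$ into a Euclidean space. On $\mathcal V^L$, let $T^{[L]}$ draw $J$ uniformly from $\{1,\dots,L\}$ and output $J$ together with a $T$-observation of $v_J$. For every compact interval $\mathcal J\subset(0,\infty)$, there is $c_0$ such that
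$$W_{t+c_0/L}^{\otimes L}\succeq W_t^{\otimes L}\times T^{[L]}\qquad\text{for all }t\in\mathcal J,\ L\ge c_0.$$

*Proof.* Let $\mu=\frac12\min_vT_v$ and $\delta=\int\mu\in(0,\frac12]$. Define the channel $T'_v=(T_v-\mu)/(1-\delta)$. Since $T_v/2\le T'_v\le2T_v$, its pairwise $\chi^2$ divergences are finite. By (6), there is $c_2$ with $\chi_{W_t\times T'}\le c_2\|a\|^2$ for $t\in\mathcal J$.

Take $c_1$ from (7) for the interval $\mathcal J+[0,1]$, and set
$$p=\frac{\log(1/\delta)}L,\qquad c_0=\log(1/\delta)\max\{1,c_2/c_1\}.$$
Let $T''$ give the output of $T'$ with probability $p$ and an erasure otherwise. For $L\ge c_0$,
$$\chi_{W_t\times T''}=(1-p)\chi_{W_t}+p\,\chi_{W_t\times T'}\le\chi_{W_t}+pc_2\|a\|^2\le\chi_{W_{t+c_0/L}}.$$
Lemma 1 now gives $W_{t+c_0/L}^{\otimes L}\succeq W_t^{\otimes L}\times(T'')^{\otimes L}$.

It remains to simulate $T^{[L]}$ from $(T'')^{\otimes L}$. Some coordinate is unerased with probability $1-(1-p)^L\ge1-\delta$. Use an independent coin to thin this event to probability exactly $1-\delta$. On the thinned event, output a uniformly chosen unerased index and its observation. Otherwise output a uniform index and a sample from $\mu/\delta$.

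In both cases the index $J$ is uniform. Given $J$, the observation has density $(1-\delta)T'_{v_J}+\mu=T_{v_J}$. ∎

## Appendix B: Proof of Theorem 1

**Achievability.** We use [4, Lemma 2], as does [1]. It states that, for any sequence of wiretap channels and input laws, every rate below
$$\operatorname{p-}\!\liminf\tfrac1n\,i(\text{input};Y_1^n)-\operatorname{p-}\!\limsup\tfrac1n\,i(\text{input};Z_1^n)$$
is achievable, where $i$ is the information density. We apply it with input $U_1^n$, letting the encoder simulate $p(x_1^n|u_1^n)$. It suffices to show that both normalized densities converge in $L^1$ to constants.

Let $S_t$ consist of the last $\max\{\nu,m\}$ source symbols. Choose a large $k$ coprime to the period of this chain, and put $G=(S_0,S_k,\dots,S_{k\lceil n/k\rceil})$. Given $G$, the length-$k$ pieces of $(U,Y)$ are independent. Except for the first and last, the law of each piece depends only on its two bounding states. The chain $(S_{jk})_j$ is irreducible. By the ergodic theorem, $\frac1n i(U_1^n;Y_1^n|G)$ therefore converges in $L^1$ to a constant.

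Bayes' rule gives
$$i(U_1^n;Y_1^n)-i(U_1^n;Y_1^n|G)=\log\frac{p(G|U_1^n)\,p(G|Y_1^n)}{p(G)\,p(G|U_1^n,Y_1^n)}.$$
The right side has $L^1$ norm at most $4H(G)=O(n/k+1)$. Letting $n$ and then $k$ grow shows that $\frac1n i(U_1^n;Y_1^n)$ converges in $L^1$ to a constant. That constant is $\lim\frac1nI(U_1^n;Y_1^n)$. The same argument applies to $Z$. Thus $R$ exists and $C_\nu\le C_{\rm s}$.

**Block sources.** Take a maximizer for $K_k$ and label the values of $U$ by words in $\mathcal X^k$. Concatenate independent copies, each followed by $m$ copies of $(\#,0)$, where $\#$ is a new auxiliary symbol. Randomize the phase uniformly.

The last $\max\{k,m\}$ symbols determine the phase and contain the elapsed part of the current block. So this is a prefixed Markov source of that order. Given the phase, the blocks are independent and do not interfere, so $R=K_k/(k+m)$. Hence $\underline C_\nu\le C_\nu$ for $\nu\ge m$.

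**The multi-letter converse.** Consider a code with message set $\mathcal M$, error probability $\epsilon$, and $\|p_{MZ_1^n}-p_Mp_{Z_1^n}\|_1=2\delta$. We can couple $M$ with a uniform message that is independent of $Z_1^n$ and differs from $M$ with probability $\delta$. Fano's inequality then gives
$$I(M;Z_1^n)\le\delta\log|\mathcal M|+\log2,\qquad I(M;Y_1^n)\ge(1-\epsilon)\log|\mathcal M|-\log2.$$
Eve's $m$ tail outputs add at most $m\log|\mathcal X|$ to her information. Therefore
$$(1-\epsilon-\delta)\log|\mathcal M|\le K_n+m\log|\mathcal X|+2\log2.$$
Together with the block sources, this shows
$$C_{\rm s}=\lim_{n\to\infty}\frac{K_n}n=\sup_k\frac{K_k}{k+m}. \tag{8}$$
All these quantities are nondecreasing in $s_{\rm B}$ and nonincreasing in $s_{\rm E}$.

**Cutting.** Cut $\{1,\dots,n\}$ after each point of a set $\tau$, obtaining blocks of lengths $k_i$. Let $\mathsf B_\tau(x)$ be the sum of $\mathsf B$ over the restrictions of $x$ to the blocks, and define $\mathsf E_\tau$ likewise. Put
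$$\Pi_\tau(x)=\sum_{j\in\tau}\ \sum_{t=j-m+1}^{j+m}|x_t|^2.$$
The autocorrelation of $g^{\rm B}$ vanishes beyond lag $m$ and has $\ell^1$ norm at most $\|g^{\rm B}\|_1^2$. Hence $|\mathsf B-\mathsf B_\tau|\le\|g^{\rm B}\|_1^2\,\Pi_\tau$, and similarly for $\mathsf E$.

Let $\kappa'=s_{\rm B}\|g^{\rm B}\|_1^2$ and $\kappa\ge\kappa'+s_{\rm E}\|g^{\rm E}\|_1^2$. Then
$$s_{\rm B}\mathsf B\le s_{\rm B}\mathsf B_\tau+\kappa'\Pi_\tau,\qquad s_{\rm E}\mathsf E_\tau+\kappa'\Pi_\tau\le s_{\rm E}\mathsf E+\kappa\Pi_\tau.$$
Lemma 1 gives
$$K(s_{\rm B}\mathsf B,\ s_{\rm E}\mathsf E+\kappa\Pi_\tau)\le\sum_iK_{k_i}. \tag{9}$$

The extra observation $\kappa\Pi_\tau$ supplies at most $2m|\tau|\log|\mathcal X|$ nats. Cutting every $\nu$ symbols therefore yields $C_{\rm s}\le(K_\nu+2m\log|\mathcal X|)/\nu$. Since $K_\nu\le\nu\log|\mathcal X|$, this completes the proof of (2).

**Part (b), noncatastrophic case.** There is $r\ge m$ such that, for $x\in\mathcal X^{\mathbb Z}$,
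$$(g^{\rm E}*x)_{j-r+1}^{j+r}\quad\text{determines}\quad x_{j-m+1}^{j+m}. \tag{10}$$
Otherwise, a subsequential limit of differences of counterexamples would be a null sequence.

Let $\mathcal V$ be the finite set of output windows in (10). Let $\psi$ map a window to $\sqrt\kappa\,x_{j-m+1}^{j+m}$, with one $\kappa$ that is valid throughout $\mathcal K$. Take $c_0$ from Lemma 4 for an interval containing all values of $s_{\rm E}$ in $\mathcal K$.

Put $L=\lfloor\nu/(4r)\rfloor$, assume $L\ge c_0$, and let $n$ be a multiple of $2rL$. Divide $\{1,\dots,n\}$ into segments, each made of $L$ cells of length $2r$. In each segment, independently choose a uniform cell and cut at its center. The resulting random set $\tau$ produces $n/(2rL)+1$ blocks, all of length at most $\nu$. Hence
$$\sum_iK_{k_i}\le\underline C_\nu\sum_i(k_i+m)=\underline C_\nu\Big(n+\frac{mn}{2rL}+m\Big).$$

Fix any law of $(U,X_1^n)$, independent of $\tau$. Write $I(U;A)$ for the information about $U$ in the output of the channel $A$. Applying Lemma 4 to Eve's noiseless outputs in each segment, and then Lemma 1, gives
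$$\mathbb E_\tau\,I(U;s_{\rm E}\mathsf E+\kappa\Pi_\tau)\le I\big(U;(s_{\rm E}+c_0/L)\mathsf E\big).$$
Apply (9) to the same law and average over $\tau$. This yields
$$I(U;s_{\rm B}\mathsf B)-I\big(U;(s_{\rm E}+c_0/L)\mathsf E\big)\le\underline C_\nu\Big(n+\frac{mn}{2rL}+m\Big).$$
Maximizing over the law and using (8), we obtain
$$C_{\rm s}(s_{\rm B},s_{\rm E}+c_0/L)\le\Big(1+\frac m{2rL}\Big)\underline C_\nu(s_{\rm B},s_{\rm E}).$$
Since $s_{\rm E}$ is bounded below on $\mathcal K$, this implies (3) for a sufficiently large $c$.

**Part (b), remaining case.** Suppose a null sequence of $g^{\rm E}$ is not null for $g^{\rm B}$. It is periodic, so its truncations have bounded $\mathsf E$ and unbounded $\mathsf B$. One truncation $e$ thus satisfies $s_{\rm B}\mathsf B(e)>s_{\rm E}\mathsf E(e)$ for the smallest $s_{\rm B}$ and the largest $s_{\rm E}$ in $\mathcal K$.

Apply (4) to two equiprobable words with difference $e$. By monotonicity, $\underline C_\nu$ is then bounded below by a positive constant on $\mathcal K$ for all large $\nu$. So (3) follows from (2). ∎

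## Appendix C: Proof of Proposition 1

For a law $P$ on $\mathcal X^k$, let $J_k(P)=I_{s_{\rm B}\mathsf B}(P)-I_{s_{\rm E}\mathsf E}(P)$. By (4), applied on the support of $P$,
$$J_k(P)=\frac14\int_0^1\mathbb E_\theta\,\Delta(X-X')\,d\theta. \tag{11}$$
If $P$ is supported on exactly two words with difference $e$, then $J_k(P)$ has the sign of $\Delta(e)$.

We first show that
$$C_{\rm M}\ge J_k(P)/(k+m). \tag{12}$$
Form a frame from $j$ independent $P$-blocks, each followed by $m$ zeros. End it with a marker and $m$ more zeros. The marker is a run of a fixed nonzero symbol, of length $k+1$ or $k+2$ according to a fair coin. Consider the stationary concatenation of independent frames.

Runs of that symbol longer than $k$ occur only as markers. The process is therefore an irreducible Markov chain of finite order. It is aperiodic because the two frame lengths differ by one. The frame boundaries have entropy rate $O(1/j)$, and given them the blocks are independent and do not interfere. Letting $j\to\infty$ proves (12).

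(a) If $\Delta(e)>0$, use (12) with two words of difference $e$. If $\Delta\le0$ on all error events, then (11) gives $J_n(P)\le0$ for all $n$ and $P$. So (1) is always zero.

(b) Now $J_k\ge0$ by (11). Hence $I(U;Y)-I(U;Z)=J_k(P_X)-\mathbb E\,J_k(P_{X|U})\le J_k(P_X)$, and so $K_k=\max_PJ_k(P)$. Apply (8) and (12).

(c) Let the source have order $\nu\ge m$, and choose $x,x'\in\mathcal X^k$ with $\Delta(x-x')<0$. Mark periodic slots of length $k$, separated by $\nu$ symbols, with an independent uniform phase. Let $U_t$ consist of the phase and $X_t$, except that $X_t$ is replaced by $\#$ throughout each slot whose content is $x$ or $x'$. The pair process is an irreducible Markov chain of order $\nu+k$.

Given $U$, the hidden slots are independent and do not interfere. Each has one of finitely many laws with support exactly $\{x,x'\}$, and each such law has $J_k<0$. Hidden slots occur with positive frequency. Thus $I(X_1^n;Y_1^n|U_1^n)-I(X_1^n;Z_1^n|U_1^n)$ has a strictly negative rate. The claim follows from $I(U;Y)=I(X;Y)-I(X;Y|U)$ and the same identity for $Z$. ∎

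## Appendix D: Proof of Theorem 2

**Finiteness.** There is $\alpha_0>0$ such that, for every $n$,
$$\mathsf E\succeq\alpha_0\mathsf I\quad\text{on }\mathcal X^n. \tag{13}$$
To prove this, take $\mathcal V$ as in (10). Integrating (7) bounds $\chi_{W_{1/(2r)}}$ below by a positive multiple of $\|a\|^2$. The channel $\sqrt{\alpha_0}\,x_j+N$ depends only on the window at $j$, and its pairwise $\chi^2$ divergences tend to zero with $\alpha_0$. By (6), $W_{1/(2r)}$ is less noisy than this channel when $\alpha_0$ is small.

Now take the product over $j=1,\dots,n$. Each noiseless output lies in at most $2r$ windows, so the window forms sum to at most $\mathsf E$. This proves (13).

Since $\mathsf B\le\|g^{\rm B}\|_1^2\,\mathsf I$, products of (13) give an upper bound on $\gamma_n$. A single-symbol error in (11) gives a lower bound:
$$\|g^{\rm B}\|^2/\|g^{\rm E}\|^2\le\gamma_n(s)\le s^{-1}\big\lceil s\|g^{\rm B}\|_1^2/\alpha_0\big\rceil. \tag{14}$$
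The function $K_n(s,\gamma s)$ is nondecreasing in $n$, and it is nonincreasing and lower semicontinuous in $\gamma$. Hence it is positive exactly for $\gamma<\gamma_n(s)$. The first assertion of the theorem follows from (8).

**Part (a).** At $\gamma=\gamma_n(s)$ we have $\underline C_n=0$. Applying (3) on the compact range (14) gives $\gamma^*\le(1+c/n)\gamma_n$.

For rational data, a finite search finds $r$ in (10). The other constants are obtained from finite Gaussian families by integration, eigenvalue bounds, and minimization over compact intervals. So a valid $c$ is computable.

To compute $\gamma_n$, minimize $\chi_{\gamma s\mathsf E}(Q,a)-\chi_{s\mathsf B}(Q,a)$ over the closed simplex of $Q$ and the unit sphere of sum-zero $a$. The integrands have explicit Gaussian tail bounds that are uniform in $(Q,a)$. Hence the minimum is a computable continuous function of $\gamma$. It is strictly increasing by (7), because $x\mapsto g^{\rm E}*x$ is injective on $\mathcal X^n$. By Lemma 1, its unique zero is $\gamma_n$. Thus $\gamma_n$ is computable, and so is $\gamma^*$.

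**Part (b).** Deterministic $\mathbf e$ give $\gamma_{\rm dist}\le\gamma_{\rm mix}$. By convexity, the numerator defining $\gamma_{\rm mix}$ is at most $2\,\mathbb E\,\mathsf B(\mathbf e)\le2\gamma_{\rm dist}\,\mathbb E\,\mathsf E(\mathbf e)$. Hence $\gamma_{\rm mix}\le2\gamma_{\rm dist}$.

If $\gamma\ge\gamma_{\rm spec}$, then (5) and Lemma 1 give $K_n=0$ for all $n$. If $\gamma<\gamma_{\rm spec}$, choose an admissible $v$ with $\mathsf B(v)>\gamma\mathsf E(v)$. Write $v=\sum_xa_xx$ with $\sum_xa_x=0$, and let $Q$ be uniform. By (5), $\chi_{sA}(Q,a)=sA(v)+o(s)$ as $s\to0$. So $K_n>0$ for all small $s$. This proves both statements about $\gamma_{\rm spec}$.

It remains to prove $\gamma_{\rm mix}\le\gamma^*(s)$. Let $\gamma=\gamma^*(s)$. Taking products, we have $t\gamma\mathsf E\succeq t\mathsf B$ on $\mathcal X^n$ for $t=s,2s,\dots$. Fix $x\in\mathcal X^n$ and index the inputs by their differences $z$ from $x$. Let $\lambda$ be the law of $\mathbf e$ and let $\bar z$ be its mean. For a form $A$, put
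$$G(z)=\langle N,A^{1/2}z\rangle,\qquad \phi_A(z)=A(z-\bar z,\bar z)+\tfrac12A(z).$$
Note that $\sum_z\lambda_z\phi_A(z)=\frac12\mathbb E\,A(\mathbf e)$. Shifting $N$ by $-\sqrt t\,A^{1/2}\bar z$ gives
$$1+\chi_{tA}(Q,\delta_x-Q)=\mathbb E\frac1{\sum_zQ_ze^{\sqrt tG(z)-tA(z)/2}}=e^{tA(\bar z)/2}\,\mathbb E\frac1{\sum_zQ_ze^{\sqrt tG(z-\bar z)-t\phi_A(z)}}.$$

Choose $Q_z=e^{t\phi_{\mathsf B}(z)}/\Xi$, where $\Xi$ normalizes. For $A=\mathsf B$, restricting to $\|N\|\le1$ bounds the last expression below by
$$\Xi\exp\big(\tfrac t2\mathsf B(\bar z)-O(\sqrt t)\big).$$
For $A=\gamma\mathsf E$, bound the sum below by the $\lambda$-weighted geometric mean of its terms. The noise cancels, and the expression is at most
$$\Xi\exp\Big(\tfrac t2\big[\gamma\mathsf E(\bar z)+\gamma\,\mathbb E\,\mathsf E(\mathbf e)-\mathbb E\,\mathsf B(\mathbf e)\big]\Big).$$
By Lemma 1, the first bound cannot exceed the second. Letting $t\to\infty$ gives $\gamma_{\rm mix}\le\gamma$.

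**Part (c).** We use the following lemma, which is proved in Appendix E.

**Lemma 5.** Let $F$ be a quadratic form on $\mathbb R^d$. Suppose that
$$\mathbb E\,F(X'-x)+F(\mathbb EX'-x)<0 \tag{15}$$
for every $x\in\{0,1\}^d$ and every random $X'\in\{0,1\}^d\setminus\{x\}$. Then there is $s_0$ such that
$$\mathbb E\,F\big(\operatorname{Cov}(f_X,X\mid\sqrt s\,X+N)\big)\le0$$
for all $s\ge s_0$, all full-support laws of $X$ on $\{0,1\}^d$, and all real functions $f$.

Fix $\gamma=\gamma_{\rm mix}+2\epsilon$ with $\epsilon>0$, and let $\alpha=\epsilon\alpha_0/3$. Define
$$A_0=s(\gamma_{\rm mix}\mathsf E+3\alpha\mathsf I),\qquad A_1=s(\mathsf B+\alpha\mathsf I),\qquad F=\mathsf B-\gamma_{\rm mix}\mathsf E-\alpha\mathsf I.$$
For $s\ge1/\epsilon$, using (13) $\lfloor2\epsilon s\rfloor$ times gives $\gamma s\mathsf E\succeq A_0$. Also $A_1\succeq s\mathsf B$. It therefore suffices to show $A_0\succeq A_1$ for large $s$, uniformly in $n$.

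Let $\mathcal W$ range over the integer intervals of length $k\ge m$. Two positions at distance $j\le m$ lie in $k-j$ common intervals. So $\frac1k\sum_{\mathcal W}F(v|_{\mathcal W})$ differs from $F(v)$ by $O(1/k)\|v\|^2$. Fix $k$ so large that
$$(A_1-A_0)(v)=s\big(F(v)-\alpha\|v\|^2\big)\le\frac sk\sum_{\mathcal W}F(v|_{\mathcal W}). \tag{16}$$

For $k'\le k$, the set $\mathcal X^{k'}$ is similar to a cube. On this cube $F$ satisfies (15), by the definition of $\gamma_{\rm mix}$.

Since $A_\theta\ge s\alpha\mathsf I$, its output is equivalent to a pair $(\sqrt{s\alpha}\,X|_{\mathcal W}+N,\ Y')$. Condition on $Y'$ and replace $f_X$ by $\mathbb E[f_X\mid X|_{\mathcal W},Y']$. This does not change $\xi|_{\mathcal W}$. Lemma 5 gives $\mathbb E\,F(\xi|_{\mathcal W})\le0$ for all $s$ above a bound that does not depend on $n$, $\mathcal W$, $\theta$, $Q$, or $f$.

By (5) and (16), $\chi_{A_\theta}$ is nonincreasing in $\theta$. Thus $A_0\succeq A_1$, and $\gamma^*(s)\le\gamma$ for all large $s$. Together with (b), this proves (c). ∎

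## Appendix E: Proof of Lemma 5

We use three standard facts about log-concavity.

- Linear images of log-concave laws are log-concave [17].
- A density $e^{-V}$ with $\nabla^2V\ge s^{-1}\mathsf I$ has coordinate variances at most $s$ [17].
- A log-concave density $\rho$ on $\mathbb R$ has variance at most $\|\rho\|_\infty^{-2}$ [18]. Hence a family of log-concave laws on $\mathbb R$ is tight if some fixed bounded interval has mass bounded away from zero.

Suppose the lemma fails along a sequence $s\to\infty$, with laws $Q$ and functions $f$ depending on $s$. We pass to subsequences so that the bounded quantities below converge. The plan is to split the covariance into asymptotically orthogonal parts and show that each part contributes negatively.

**Step 1: Decomposition.** Let $h=sX+\sqrt s\,N$, and put
$$q_x=Q_xe^{-s\|x\|^2/2},\qquad \zeta(h)=\sum_xq_xe^{\langle h,x\rangle}.$$
The density of $h$ is proportional to $\zeta e^{-\|h\|^2/(2s)}$. The posterior is $\pi_x=q_xe^{\langle h,x\rangle}/\zeta$, and its mean is $\hat x=\nabla\log\zeta$. The covariance in the lemma is
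$$\xi=\sum_{\{x,z\}}w_{xz}(x-z),\qquad w_{xz}=\pi_x\pi_z(f_x-f_z).$$
Direct expansion gives the two identities
$$\pi_yw_{xz}=\pi_zw_{xy}+\pi_xw_{yz}, \tag{17}$$
$$w_{xz}w_{x'z'}=w_{xx'}w_{zz'}-w_{xz'}w_{zx'}. \tag{18}$$

Scale $f$ so that $\max\mathbb E\,w_{xz}^2=1$. Call a pair *active* if $\lim\mathbb E\,w_{xz}^2>0$. For an active pair, let $P_{xz}$ be the law of $h$ reweighted by $w_{xz}^2$, with expectation $\mathbb E_{xz}$. Its density is proportional to
$$\exp\big(2\langle h,x+z\rangle-3\log\zeta-\|h\|^2/(2s)\big).$$
This law is log-concave, with coordinate variances at most $s$. Its score, the gradient of its log-density, has mean zero. Hence $h/s$ converges in $L^2(P_{xz})$ to
$$\beta=2(x+z)-3\lim\mathbb E_{xz}\,\hat x. \tag{19}$$

Call two active pairs *linked* if $\lim\mathbb E|w_{xz}w_{x'z'}|>0$. Equivalently, the Bhattacharyya coefficient of their laws has a positive limit.

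The log-likelihood ratio $\Lambda$ of these two laws is affine in $h$. The region $|\Lambda|>R$ contributes at most $2e^{-R/2}$ to the coefficient. For linked pairs and a large fixed $R$, the Cauchy–Schwarz inequality then shows that $\{|\Lambda|\le R\}$ has probability bounded away from zero under both laws. By log-concavity, $\Lambda$ is tight under both, so the laws are mutually contiguous. Conversely, contiguous laws cannot have a coefficient that tends to zero.

Linking is therefore an equivalence relation. Within a class $\mathcal C$, convergence in probability has a single meaning, and $\beta$ is the same for all pairs. For $\{x,z\}\in\mathcal C$ we have two facts.

- **(P1)** If $\{y,y'\}\in\mathcal C$, then $\log|w_{yy'}/w_{xz}|$ is tight.
- **(P2)** If $\{y,y'\}\notin\mathcal C$, then $w_{yy'}/w_{xz}\to0$ in probability. Indeed, $\mathbb E_{xz}|w_{yy'}/w_{xz}|=\mathbb E|w_{yy'}w_{xz}|/\mathbb E\,w_{xz}^2\to0$.

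Let $\xi_{\mathcal C}$ be the part of $\xi$ that comes from $\mathcal C$. Then
$$\mathbb E\,F(\xi)=\sum_{\mathcal C}\mathbb E\,F(\xi_{\mathcal C})+o(1).$$
At least one class exists. So we obtain a contradiction if every term has a negative limit. For a class with one pair this is immediate, since (15) implies $F(x-z)<0$.

**Step 2: Every class is a star.** Regard $\mathcal C$ as the edge set of a graph. Reflecting coordinate $t$ of the cube replaces $\beta_t$ by $1-\beta_t$ and preserves (19). We may thus assume $\beta_t\le\frac12$ for all $t$. Identify vertices with subsets of $\{1,\dots,d\}$, and put $\mathcal T=\{t:\beta_t>0\}$. By (19), every edge $\{x,z\}$ satisfies
$$x\cap z=\emptyset,\qquad \mathcal T\subseteq x\cup z. \tag{20}$$

We claim that every edge has an endpoint contained in $\mathcal T$. Otherwise choose $t\in x\setminus\mathcal T$ and $u\in z\setminus\mathcal T$. By (19), both $\lim\mathbb E_{xz}\hat x_t$ and $\lim\mathbb E_{xz}\hat x_u$ are at least $\frac23$. So some vertex $y$ containing both $t$ and $u$ has $\lim\mathbb E_{xz}\pi_y>0$. By (20), $y$ differs from $x$ and $z$, and neither $\{x,y\}$ nor $\{y,z\}$ is an edge. Dividing (17) by $w_{xz}$ and using (P2) gives $\pi_y\to0$, a contradiction.

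By (20), the only possible neighbor of $x$ contained in $\mathcal T$ is $\mathcal T\setminus x$. Together with the claim, this shows that every vertex of degree at least two is contained in $\mathcal T$. A vertex on a cycle would then have two neighbors contained in $\mathcal T$. So the graph has no cycles.

If two edges had no common endpoint, then (18), (P1), and (P2) would place them on a four-cycle. Hence any two edges meet, and the graph is a star.

**Step 3: The contribution of a star.** Suppose the set $\mathcal S$ of leaves has at least two elements. Reflect the cube again so that the center is $0$.

Applying (19) to two different leaves shows that $\hat x$ does not tend to zero in probability. Thus $\lim\mathbb E_{0z}\pi_y>0$ for some vertex $y\ne0$. For any such $y$ and any $z\in\mathcal S\setminus\{y\}$, (17) and (P2) give
$$\pi_y-\pi_z\frac{w_{0y}}{w_{0z}}=\pi_0\frac{w_{yz}}{w_{0z}}=\pi_y\frac{f_y-f_z}{f_0-f_z}\longrightarrow0\quad\text{in probability}.$$
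By (P2), the first expression forces $y\in\mathcal S$. The last expression forces $(f_0-f_y)/(f_0-f_z)\to1$. So the posterior mass outside $\mathcal S\cup\{0\}$ tends to zero, and the differences $f_0-f_z$, $z\in\mathcal S$, have ratios tending to one.

Put $\pi_{\mathcal S}=\sum_{z\in\mathcal S}\pi_z$, and define
$$p=\frac{\pi_0}{\pi_0+\pi_{\mathcal S}},\qquad \sigma_z=\frac{\pi_z}{\pi_{\mathcal S}},\qquad v=\sum_{z\in\mathcal S}\sigma_zz,\qquad \Sigma=\sum_{z\in\mathcal S}\sigma_zzz^{\mathsf T}.$$
Then $\xi_{\mathcal C}=-(f_0-f_y)\pi_0\pi_{\mathcal S}\,v+o(1)$ in $L^2$.

Let $P_\star$ be the law of $h$ reweighted by $\pi_0^2\pi_{\mathcal S}^2$. It satisfies $P_\star\le|\mathcal S|\sum_{z\in\mathcal S}P_{0z}$. Pass to a subsequence on which $(p,\sigma)$ converges in law under $P_\star$, and write $\mathbb E_\star$ for expectation under the limit. Then $\lim\mathbb E\,F(\xi_{\mathcal C})$ is a positive multiple of $\mathbb E_\star F(v)$. It remains to show that $\mathbb E_\star F(v)<0$.

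The vector $b=-\beta$ has nonnegative coordinates. If some leaf has $z_t=0$, then (19) gives $b_t\ge0$. If all leaves have $z_t=1$, choose a coordinate $u$ on which the leaves disagree and a leaf with $z_u=1$. Since $\hat x_t\ge\hat x_u-o(1)$ in probability, (19) for that leaf gives $b_t\ge b_u\ge0$.

**Step 4: Integration by parts.** The score of $P_\star$ is
$$2v-3\hat x-h/s=(3p-1)v+b+o(1)\quad\text{in }L^1(P_\star).$$
Also, $\nabla p=-p(1-p)v$ and $\nabla v=\Sigma-vv^{\mathsf T}$.

For $\varphi\in C^1[0,1]$, put $\tilde\varphi(p)=p(1-p)\varphi'(p)+(1-3p)\varphi(p)$. Integrating by parts against $\varphi(p)$ and against $\varphi(p)v$, and passing to the limit, gives
$$\mathbb E_\star[\varphi]\,b=\mathbb E_\star[\tilde\varphi\,v], \tag{21}$$
$$\mathbb E_\star\big[(\tilde\varphi+\varphi)vv^{\mathsf T}\big]=\mathbb E_\star[\varphi\,\Sigma]+\mathbb E_\star[\varphi\,v]\,b^{\mathsf T}. \tag{22}$$

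First take $\varphi=1/(1-p+\delta)$ with $\delta>0$, for which $\tilde\varphi\le(1-2p)\varphi$. Sum the coordinates of (21), using $b\ge0$ and $1\le\|v\|_1\le d$. This gives
$$\mathbb E_\star\frac{(2p-1)^+}{1-p+\delta}\le d\,\mathbb E_\star\frac{(1-2p)^+}{1-p+\delta}\le d.$$
Letting $\delta\to0$ shows that $\mathbb E_\star[1/(1-p)]<\infty$. By dominated convergence, (21) and (22) therefore hold for $\varphi=1/(1-p)$. For this choice, $\tilde\varphi=(1-2p)\varphi$ and $\tilde\varphi+\varphi=2$.

Define a law on $\mathcal S$ by $\lambda_z=\mathbb E_\star[\varphi\sigma_z]/\mathbb E_\star[\varphi]$, and let $\bar z\ne0$ be its mean. Equation (22) becomes
$$\frac{2\,\mathbb E_\star[vv^{\mathsf T}]}{\mathbb E_\star[\varphi]}=\sum_z\lambda_zzz^{\mathsf T}+\bar z\,b^{\mathsf T}.$$
The last term must be symmetric, so $b=\omega\bar z$ for some $\omega\ge0$. Since $\tilde\varphi\le\varphi$, (21) gives $b\le\bar z$ coordinatewise, so $\omega\le1$. Consequently,
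$$\frac{2\,\mathbb E_\star F(v)}{\mathbb E_\star[\varphi]}=\sum_z\lambda_zF(z)+\omega F(\bar z).$$
By (15), the right side is negative at $\omega=0$ and at $\omega=1$, and hence on all of $[0,1]$. Every class thus contributes a negative limit, which contradicts $\mathbb E\,F(\xi)>0$. ∎

## References

[1] A. Nouri, R. Asvadi, J. Chen, and P. O. Vontobel, "Constrained secrecy capacity of finite-input intersymbol interference wiretap channels," *IEEE Trans. Commun.*, vol. 71, no. 6, 2023; arXiv:2102.04941.

[2] A. Nouri, R. Asvadi, and J. Chen, "Design and analysis of a concatenated code for intersymbol interference wiretap channels," arXiv:2501.07561, 2025.

[3] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, no. 3, 1978.

[4] M. Bloch and J. N. Laneman, "On the secrecy capacity of arbitrary wiretap channels," in *Proc. 46th Allerton Conf.*, 2008, pp. 818–825.

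[5] J. Chen and P. H. Siegel, "Markov processes asymptotically achieve the capacity of finite-state intersymbol interference channels," *IEEE Trans. Inf. Theory*, vol. 54, no. 3, 2008.

[6] N. Shlezinger, D. Zahavi, Y. Murin, and R. Dabora, "The secrecy capacity of Gaussian MIMO channels with finite memory," *IEEE Trans. Inf. Theory*, vol. 63, no. 3, 2017.

[7] O. Ozel and S. Ulukus, "Wiretap channels: Implications of the more capable condition and cyclic shift symmetry," *IEEE Trans. Inf. Theory*, vol. 59, no. 4, 2013; arXiv:1110.4613.

[8] G. Aishwarya and D. Li, "The Kneser–Poulsen phenomena for entropy," arXiv:2409.03664, 2024.

[9] M. van Dijk, "On a special class of broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 43, no. 2, 1997.

[10] A. Makur and Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," *IEEE Trans. Inf. Theory*, vol. 64, no. 8, 2018.

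[11] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," in *Convexity and Concentration*. Springer, 2017.

[12] M. Aizenman and G. Grimmett, "Strict monotonicity for critical points in percolation and ferromagnetic models," *J. Stat. Phys.*, vol. 63, 1991.

[13] X. Mu, L. Pomatto, P. Strack, and O. Tamuz, "From Blackwell dominance in large samples to Rényi divergences and back again," *Econometrica*, vol. 89, no. 1, 2021.

[14] M. U. Farooq, T. Fritz, E. Haapasalo, and M. Tomamichel, "Matrix majorization in large samples," arXiv:2301.07353, 2023.

[15] J.-P. Kahane, "Sur le chaos multiplicatif," *Ann. Sci. Math. Québec*, vol. 9, no. 2, 1985.

[16] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[17] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, no. 4, 1976.

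[18] S. G. Bobkov and G. P. Chistyakov, "On concentration functions of random variables," *J. Theoret. Probab.*, vol. 28, 2015.
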